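\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat\phi}
\newcommand{\proofin}[1]{\par\noindent\emph{[proof in Appendix \ref{#1}]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Optimal smoothness of orthonormal wavelets]{Asymptotically optimal smoothness of real orthonormal wavelets with compact support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\varrho_N$ be the supremum of the H\"older exponents of real orthonormal dyadic scaling functions supported in $[0,2N-1]$. We prove that $\varrho_N/N$ converges, and we identify the limit $\gamma$ as the value of an extremal problem for logarithmic potentials of invariant measures of the logistic map. We do not find $\gamma$ in closed form, but we show that $0.380<\gamma<0.486$, whereas the Daubechies family gives $0.2075\ldots$. Filters approaching the optimum are given by an integral formula. If the integer dilation may be chosen freely, the answer is explicit: the infimum of the support lengths of orthonormal scaling functions of class $C^s$ is $\lfloor s\rfloor+1$.
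\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how smooth an orthonormal wavelet can be when the length of its support is prescribed. Our starting point is the work of \'Cmiel, Dziedziul and Jarz\k{e}bkowska \cite{CDJ}, who move Daubechies wavelets to the sphere and use them for adaptive density estimation. To cover all smoothness indices up to $R$ they need wavelets smoother than $R$, hence filters with $2N$ coefficients, where $N\approx 5R$. They single out the resulting growth of the supports as the drawback of a large $R$. We determine the constant which replaces $5$ when the best real wavelets are used.

We first fix the class of functions.

\begin{definition}
Let $A\geq2$ be an integer. A \emph{scaling function with dilation $A$} is a real, compactly supported $\phi\in L^2(\R)$ with orthonormal integer translates such that
\[
\hp(0)=1,\qquad \hp(A\xi)=m(\xi)\hp(\xi)
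\]
for a trigonometric polynomial $m$, called the filter. Here $\hp(\xi)=\int\phi(t)e^{-it\xi}dt$. By $\cW_N$ we denote the set of scaling functions with dilation $2$ and support in $[0,2N-1]$. We put
\[
\varrho(\phi)=\sup\big(\{0\}\cup\{s>0:\phi\in C^s(\R)\}\big),\qquad \varrho_N=\sup_{\phi\in\cW_N}\varrho(\phi).
\]
\end{definition}

Let $Tx=4x(1-x)$, and let $\cM$ be the set of $T$-invariant Borel probability measures on $[0,1]$. For $x\in[0,1]$ and $y\in[0,1)$ define $k(x,y)\in(-\infty,\infty]$ by
\[
k(x,y)=\begin{cases}
\log\dfrac{1-y}{|Tx-y|},& x>1/2,\\[2mm]
\log4,& x=y=0,\\
0,&\text{otherwise}.
\end{cases}
\]
Our main result is the following.

\begin{theorem}\label{main}
The sequence $\varrho_N/N$ converges, and its limit is
\begin{equation}\label{gamma}
\gamma=\frac1{\log4}\,\min_{\mu\in\cM}\ \sup_{0\leq y<1}\int k(x,y)\,d\mu(x).
\end{equation}
Moreover,
\begin{equation}\label{bounds}
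0.380<\frac{\log3}{\log18}\leq\gamma<0.486.
\end{equation}
\end{theorem}

Thus the smallest $N$ which allows smoothness above $R$ is asymptotic to $R/\gamma$, a number between $2.05R$ and $2.64R$. The Daubechies family needs about $4.82R$. In a tensor product construction such as that of \cite{CDJ}, one observation meets about $(2N-1)^d$ scaling functions in each chart. For large $R$ this number can therefore be divided by more than $1.83^d$. We make no claim about the risk of the estimator for a fixed sample size.

By Theorem \ref{main}, each derivative of a dyadic scaling function costs asymptotically more than four units of support. The next theorem shows that this cost depends on the dilation, and that it falls to one unit when the dilation is free.

\begin{theorem}\label{free}
Let $s>0$ and $\ve>0$. For every sufficiently large integer $A$ there is a scaling function with dilation $A$ which belongs to $C^s(\R)$ and is supported in an interval of length $\lfloor s\rfloor+1+\ve$. No scaling function in $C^s(\R)$, whatever its dilation, is supported in an interval shorter than $\lfloor s\rfloor+1$.
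\end{theorem}

The dyadic problem goes back to Daubechies \cite[Section 7.3]{Dau}, who observed for small $N$ that her wavelets, which have the largest number of vanishing moments, are not the smoothest ones. Their smoothness is asymptotic to
\[
\Big(1-\frac{\log3}{\log4}\Big)N=0.2075\ldots N,
\]
see Volkmer (1992) \cite{V92} and Cohen and Conze (1992) \cite{CC}. Infinite families with a larger slope were constructed by Volkmer (1995) \cite{V95} and by Lemari\'e-Rieusset and Zahrouni (1998) \cite{LZ}. Ojanen (2001) \cite{Oja} optimized the zeros of the filter numerically for moderate $N$. For other dilations, families whose smoothness is proportional to the support length were given by Shi and Sun (1998) \cite{SS}. To our knowledge, neither the existence of the limit nor a formula for it was known, and the published estimates are weaker than \eqref{bounds}. We leave open the numerical value of $\gamma$ beyond \eqref{bounds}, and the case of complex filters.

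Several of our tools are borrowed. Invariant measures were brought into this subject in \cite{CC}, and the pairing of consecutive points of an orbit in Appendix \ref{A7} follows \cite{CC,V92}. Formula \eqref{P} is a form of Hermite's interpolation formula. The comparison of a filter with its derivative in Appendix \ref{A6} is the logarithmic derivative argument of Nevanlinna theory. The lower bound in Theorem \ref{free} rests on the classical fact that smooth refinable functions reproduce polynomials \cite{CDM}.

In section 2 we prove an estimate for $\hp$ which is uniform over $\cW_N$ and so survives the passage $N\to\infty$. In section 3 we give the dual form of \eqref{gamma} and show that nothing is gained from filters with several transition bands. In section 4 we construct the filters and deduce Theorem \ref{main}. Section 5 contains the two examples behind \eqref{bounds}. The longer proofs are collected in Appendix A.

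\section{Decay of the Fourier transform}

For $\phi\in\cW_N$ let
\[
\Phi=|\hp|^2,\qquad \sigma(\phi)=\sup\{s\geq0:\hp(\omega)=O(|\omega|^{-s})\text{ as }|\omega|\to\infty\}.
\]
Since $\phi$ has compact support,
\begin{equation}\label{holder}
\sigma(\phi)-1\leq\varrho(\phi)\leq\sigma(\phi).
\end{equation}
The Sobolev exponent obeys the same bounds. The associated wavelet $\psi$ has the same exponent $\sigma$, because $\Phi(\omega)=\sum_{j\geq1}|\widehat\psi(2^j\omega)|^2$. So Theorem \ref{main} also holds for Sobolev smoothness, and for $\psi$ in place of $\phi$.

We use the variable $x=\sin^2(\xi/2)$, in which $\xi\mapsto2\xi$ becomes $T$. Then $|m(\xi)|^2=P(x)$ for a polynomial $P$ such that
\begin{equation}\label{qmf}
\deg P\leq2N-1,\quad P(0)=1,\quad P(x)+P(1-x)=1,\quad P\geq0\text{ on }[0,1].
\end{equation}
In particular $\Phi\leq1$, and
\begin{equation}\label{orbit}
\Phi(2^n\xi)=\Phi(\xi)\prod_{j=0}^{n-1}P(T^jx).
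\end{equation}
The image of the uniform distribution of $\xi$ is the arcsine measure $\mu_*\in\cM$.

In the opposite direction we use the Fej\'er--Riesz lemma and the criterion of Mallat and Cohen (see \cite[Chapter 6]{Dau}, and \cite{Gro} for general $A$), in the following form.
\begin{itemize}
\item[(C)] Let $M\geq0$ be an even trigonometric polynomial of degree at most $D$. Assume that $M(0)=1$, that $\sum_{i=0}^{A-1}M(\xi+2\pi i/A)=1$, and that $M>0$ on $[-\pi/A,\pi/A]$. Then $M=|m|^2$ for the filter $m$ of a scaling function with dilation $A$ supported in $[0,D/(A-1)]$.
\end{itemize}

The first lemma is elementary.

\begin{lemma}\label{zeros}
\textup{(a)} If $\phi$ is a scaling function with any dilation and $\hp(\omega)=o(|\omega|^{-s})$, $s\geq0$, then $\hp$ has a zero of order greater than $s$ at each point of $2\pi\Z\setminus\{0\}$.

\textup{(b)} Let $\phi\in\cW_N$, and let $p$ be the multiplicity of $1$ as a root of $P$. Then
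\[
\sigma(\phi)\leq p\leq N,\qquad \int\log P\,d\mu_*\leq-\sigma(\phi)\log4.
\]
\proofin{A1}
\end{lemma}

The definition of $\sigma(\phi)$ says nothing about the constant in the bound for $\hp$, and a priori the decay could begin arbitrarily late. The next lemma shows that a constant exponential in $N$ suffices if we give up a small fraction of the exponent.

\begin{lemma}\label{uniform}
There is an absolute constant $C$ with the following property. If $\phi\in\cW_N$, $\beta\geq0$ and $\delta=2\sigma(\phi)/N-\beta>0$, then
\[
\frac1N\log\Phi(2\pi\omega)\leq-\beta\log(1+|\omega|)+\frac C\delta,\qquad\omega\in\R.
\]
\proofin{A2}
\end{lemma}

\section{Logarithmic potentials and invariant measures}

For a finite positive measure $\nu$ on $[0,1]$ let $U^\nu(x)=\int\log|x-y|\,d\nu(y)$. This function is upper semicontinuous. We need the following standard facts, see \cite{ST}.
\begin{itemize}
\item[(P1)] The potential of the arcsine measure of $[a,b]\subset[0,1]$ equals $\log\frac{b-a}4$ on $[a,b]$, and $2\log\frac{\sqrt a+\sqrt b}2$ at $0$.
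\item[(P2)] For every complex $\zeta$ there is a probability measure $\nu_\zeta$ on $[0,1]$ such that $\log|x-\zeta|=U^{\nu_\zeta}(x)+\mathrm{const}$ on $[0,1]$. For $\zeta\in[0,1]$ it is $\delta_\zeta$.
\item[(P3)] If $\nu_n\to\nu$ weakly, then $U^{\nu_n}\to U^\nu$ in $L^1[0,1]$, and for each compact $K\subset[0,1]$ we have $\limsup_n\max_KU^{\nu_n}\leq\max_KU^\nu$.
\item[(P4)] If $U^\nu$ is bounded above by a continuous function almost everywhere on a nondegenerate interval, then the bound holds everywhere on that interval.
\end{itemize}
For (P4), note that the mean of $\log|\cdot-y|$ over an interval with endpoint $x$ is at least $\log|x-y|-\log(4e)$, and apply Fatou's lemma as the interval shrinks.

We write $S_nh=\sum_{j=0}^{n-1}h\circ T^j$ and $\cM_0=\{\mu\in\cM:\mu(\{0\})=0\}$.

\begin{definition}
Let $\cN$ be the set of probability measures $\nu$ on $[0,1)$ with $U^\nu(1)>-\infty$. For $\nu\in\cN$ put
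\[
w_\nu=U^\nu-U^\nu(1),\qquad u_\nu(x)=w_\nu(Tx)\one_{\{x>1/2\}},
\]
\[
V(\nu)=\frac1{\log4}\inf_{\mu\in\cM}\iint k(x,y)\,d\nu(y)\,d\mu(x).
\]
\end{definition}

Since $k(x,y)\geq\log(1-y)$, Fubini's theorem applies and gives
\begin{equation}\label{weak}
V(\nu)\leq\gamma.
\end{equation}
Every $\mu\in\cM$ is a convex combination of $\delta_0$ and an element of $\cM_0$. Therefore
\begin{equation}\label{V}
V(\nu)=\min\Big\{\nu(\{0\}),\ \inf_{\mu\in\cM_0}\frac{-1}{\log4}\int u_\nu\,d\mu\Big\}.
\end{equation}
By \eqref{V} and Fatou's lemma, $V(\nu)\geq\alpha$ whenever $w_\nu\leq0$ on $[0,1]$, $\nu(\{0\})\geq\alpha$, and
\begin{equation}\label{test}
\limsup_{n\to\infty}\frac1nS_nu_\nu(x)\leq-\alpha\log4\quad\text{for all $x$ whose orbit avoids $0$.}
\end{equation}

Let $r$ be the continuous function equal to $-\log(1-x)$ on $[0,1/2]$ and to $\log(4x)$ on $[1/2,1]$.

\begin{lemma}\label{dual}
For every $\mu\in\cM$,
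\begin{equation}\label{kzero}
\int k(x,0)\,d\mu(x)=\log4-\int r\,d\mu.
\end{equation}
The minimum in \eqref{gamma} is attained, and $\gamma$ is the supremum of $V(\nu)$ over finitely supported $\nu\in\cN$.
\proofin{A3}
\end{lemma}

For example, $\nu=\delta_0$ will correspond to the Daubechies family. With $\mu=\delta_{3/4}$, formula \eqref{kzero} produces its slope $1-\log3/\log4$.

The function $u_\nu$ models $N^{-1}\log P$ for a polynomial $P$ which falls from $1$ to $0$ once, at $x=1/2$. A general filter may oscillate between these values. The next lemma replaces its potential by one with a single transition.

\begin{lemma}\label{single}
Let $\nu$ be a probability measure on $[0,1]$ and let $w=U^\nu+c$. Assume that
\[
\max_{[0,1]}w=0,\qquad \nu(\{0\})\geq\tfrac38,\qquad\int w\,d\mu_*\leq-\tfrac34\log4.
\]
Let $x_1$ be the smallest zero of $w$ in $[0,1]$, and put
\begin{equation}\label{uold}
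u(x)=\begin{cases}0,&x<1/2\text{ and }Tx<x_1,\\ w(Tx),&\text{otherwise}.\end{cases}
\end{equation}
Then $x_1>3/4$. Moreover, there is $\tilde\nu\in\cN$, finitely supported if $\nu$ is, such that $\tilde\nu(\{0\})\geq\nu(\{0\})$ and, on $[0,1]$,
\[
w_{\tilde\nu}\leq0,\qquad S_{n+1}u_{\tilde\nu}\leq S_nu\quad(n\geq1).
\]
\proofin{A4}
\end{lemma}

\section{Wavelets of optimal smoothness}

We now state the two halves of Theorem \ref{main} separately. Let $N=p+2l$ with $p\geq1$, and let $y_1,\ldots,y_l\in(0,1)$. Put
\[
q(x)=x^p\prod_{i=1}^l\Big(\frac{x-y_i}{1-y_i}\Big)^2,\qquad \nu_q=\frac1N\Big(p\delta_0+2\sum_{i=1}^l\delta_{y_i}\Big),
\]
and
\begin{equation}\label{P}
P(x)=\frac12+\frac{1-2x}\pi\int_0^\infty\frac{q(1+t^2)-q(Tx)}{(1+t^2-Tx)\,q(1+t^2)}\,dt.
\end{equation}
For $q(x)=x^N$ this is the polynomial of Daubechies.

\begin{theorem}\label{construct}
\textup{(a)} If $q\leq1$ on $[0,1]$, then \eqref{P} is the polynomial of some $\phi\in\cW_N$, and $\sigma(\phi)\geq NV(\nu_q)$.

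\textup{(b)} Let $\nu\in\cN$ be carried by $[0,b]$, where $0<b<1$, and let $w_\nu<0$ on $[0,b]$. Suppose that $N\to\infty$, that all $y_i$ lie in $(0,b]$, that $p/N\to\nu(\{0\})$, and that $\nu_q\to\nu$ weakly. Then $q\leq1$ on $[0,1]$ for large $N$, and $\liminf V(\nu_q)\geq V(\nu)$.
\proofin{A5}
\end{theorem}

\begin{theorem}\label{converse}
We have $\limsup_{N\to\infty}\varrho_N/N\leq\gamma$.
\proofin{A6}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds \eqref{bounds} follow from Lemmas \ref{lower} and \ref{upper} below, whose proofs do not use this section. In particular $\gamma>3/8$. Fix $v\in(3/8,\gamma)$. Lemma \ref{dual} gives a finitely supported $\nu$ with $V(\nu)>v$. Let $w=w_\nu-\max_{[0,1]}w_\nu$. As $w_\nu(1)=0$, we have $w\leq w_\nu$. By \eqref{V}, $\nu(\{0\})>v$ and
\[
\int w\,d\mu_*\leq\int w_\nu\,d\mu_*=2\int u_\nu\,d\mu_*\leq-2v\log4.
\]
So Lemma \ref{single} applies, and the function \eqref{uold} satisfies $u\leq u_\nu$. We integrate $S_{n+1}u_{\tilde\nu}\leq S_nu_\nu$ against $\mu\in\cM_0$, divide by $n$ and let $n\to\infty$. This gives $V(\tilde\nu)>v$.

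For $0<\ve<1$ put $\nu_\ve=(1-\ve)\tilde\nu+\ve\delta_0$. Then $w_{\nu_\ve}(x)\leq\ve\log x$. Also $V(\nu_\ve)\geq(1-\ve)v$, since $k(\cdot,0)\geq0$. Rounding the weights of $\nu_\ve$ gives polynomials $q$ as in Theorem \ref{construct}(b) for all large $N$. By that theorem and \eqref{holder}, $\liminf\varrho_N/N\geq(1-\ve)v$. We let $\ve\to0$ and $v\to\gamma$, and apply Theorem \ref{converse}.
\end{proof}

The proof of Theorem \ref{free} uses no potential theory. It is given in Appendix \ref{A9}.

\section{Numerical bounds}

Each $\nu\in\cN$ gives a lower bound for $\gamma$, and each $\mu\in\cM$ gives an upper bound. We choose measures for which the estimates can be checked with a calculator.

For $c>0$ let $\kappa_c$ be the image of the probability measure $\frac{2c\,d\theta}{\pi(c^2+\theta^2)}$ on $(0,\infty)$ under the map $\theta\mapsto\frac3{4(1+\theta^2)}$.

\begin{lemma}\label{lower}
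Let $\alpha=\log3/\log18=0.38009\ldots$ and $\nu=\alpha\delta_0+\kappa_1-\alpha\kappa_{1/2}$. Then $\nu\in\cN$, $w_\nu<0$ on $[0,1)$, and $V(\nu)\geq\alpha$.
\proofin{A7}
\end{lemma}

This leads to explicit filters. Take $p=\alpha N+O(1)$ with $N-p=2l$, and
\[
y_i=\frac3{4(1+\theta_i^2)},\quad\text{where}\quad\arctan\theta_i-\alpha\arctan2\theta_i=\frac{\pi(1-\alpha)(2i-1)}{4l}.
\]
By Theorem \ref{construct}, for large $N$ formula \eqref{P} then defines scaling functions in $\cW_N$ with smoothness at least $(\alpha-o(1))N$.

For the arcsine measure, (P1) gives
\begin{equation}\label{arcsine}
\int k(x,y)\,d\mu_*(x)=\tfrac12\log\big(4(1-y)\big),
\end{equation}
so $\gamma\leq1/2$. Periodic orbits cannot improve this, because their potentials are unbounded. We add a Cantor measure instead.

\begin{lemma}\label{upper}
We have $\gamma<0.486$.
\proofin{A8}
\end{lemma}

\appendix
\section{Mathematical proofs}

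\subsection{Proof of Lemma \ref{zeros}}\label{A1}
For $l\in\Z$, the periodicity of $m$ gives
\begin{equation}\label{concat}
\hp(2\pi lA^n+\omega)=\hp(2\pi l+A^{-n}\omega)\prod_{j=1}^nm(A^{-j}\omega).
\end{equation}
Fix $\omega\neq0$ with $\hp(\omega)\neq0$. The product tends to $\hp(\omega)$, so for $l\neq0$ we get $\hp(2\pi l+A^{-n}\omega)=o(A^{-ns})$. As $\hp$ is entire, (a) follows.

Let $\phi\in\cW_N$. By orthonormality, $\hp(\pi+2\pi l)\neq0$ for some $l$. Since
\[
\hp(2\pi(2l+1)+2\eta)=m(\pi+\eta)\,\hp(\pi+2\pi l+\eta),
\]
part (a) gives $p\geq\sigma(\phi)$. By \eqref{qmf}, the nonzero polynomial $P'$ is divisible by $(x(1-x))^{p-1}$, so $p\leq N$. Finally we take logarithms in \eqref{orbit} and average over $\xi\in[2\pi,4\pi]$. For each $s<\sigma(\phi)$ this gives $n\int\log P\,d\mu_*\leq-ns\log4+O(1)$, which proves (b).

\subsection{Proof of Lemma \ref{uniform}}\label{A2}
The constants $C,C_1$ below are absolute. Write $\sigma=\sigma(\phi)$. By Lemma \ref{zeros}, $\beta+\delta\leq2$. We extend $\Phi$ to the entire function $\hp(z)\hp(-z)$, of exponential type at most $2N$, and put $f(z)=N^{-1}\log|\Phi(2\pi z)|$.

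The even function $f(\omega)+\beta\log(1+|\omega|)$ tends to $-\infty$ at infinity, so it attains its maximum over $\R$ at some $\omega_0\geq0$. We must bound this maximum. If $\omega_0<2$, it is at most $2\log3$. So assume that $K=\lfloor\omega_0\rfloor\geq2$, and define $n$ by $2^{n-1}\leq K<2^n$.

\smallskip
(I) \emph{A lower bound near $\omega_0$.} For real $t$, maximality gives $f(\omega_0+t)\leq f(\omega_0)+2\log(1+|t|)$. Hence the entire function
\[
\Phi(2\pi(\omega_0+z))\Big(\frac{\sin z}z\Big)^{2N}
\]
is bounded on $\R$ by $4^N\Phi(2\pi\omega_0)$. Its type is at most $(4\pi+2)N$. By the Phragm\'en--Lindel\"of theorem, $f\leq f(\omega_0)+C_1$ on the disc $|z-\omega_0|\leq3$.

Let $G$ be the Green function of this disc. The Poisson--Jensen formula gives
\[
C_1+f(\omega_0)-f(z)=h(z)+\frac1N\sum_\zeta G(z,\zeta),
\]
where $h\geq0$ is harmonic and $\zeta$ runs over the zeros of $\Phi(2\pi\,\cdot)$ in the disc. At $z=\omega_0$ both sides equal $C_1$. For $|z-\omega_0|\leq1$ we have $h(z)\leq2h(\omega_0)$ and
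\[
G(z,\zeta)\leq C\,G(\omega_0,\zeta)\Big(1+\log^+\frac1{|z-\zeta|}\Big).
\]
Indeed, for $|\zeta-\omega_0|\geq2$ this is Harnack's inequality, and otherwise $G(\omega_0,\zeta)\geq\log\frac32$ and $G(z,\zeta)\leq\log(6/|z-\zeta|)$. Consequently every probability measure $\lambda$ on $[0,1]$ satisfies
\begin{equation}\label{local}
\int f(K+t)\,d\lambda(t)\geq f(\omega_0)-C\Big(1+\sup_{\zeta\in\mathbb C}\int\log^+\frac1{|t-\zeta|}\,d\lambda(t)\Big).
\end{equation}

\smallskip
(II) \emph{Choice of $\lambda$.} Let $b=\lceil\sqrt n\rceil+1$. Let $\lambda$ be the self-similar measure, with equal weights, of the $b$ maps
\[
t\mapsto2^{-j}(K+t),\qquad n<j\leq n+b.
\]
They send $[0,1]$ to subintervals with mutual distances at least $2^{-b-2}$. So a disc of radius less than $2^{-b-3-(n+b)(i-1)}$ meets at most one interval of generation $i$, and has measure at most $b^{-i}$. It follows that
\[
\int\log_2^+\frac1{|t-\zeta|}\,d\lambda(t)\leq b+3+\frac{n+b}{b-1}\leq C\sqrt n.
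\]
Denoting the left side of \eqref{local} by $I$, we obtain $I\geq f(\omega_0)-C\sqrt n$.

\smallskip
(III) \emph{An upper bound for $I$.} By \eqref{concat} and $|m|\leq1$, for integers $j\geq1$ and real $\omega$,
\begin{equation}\label{super}
f(2^jK+\omega)\geq f(K+2^{-j}\omega)+f(\omega).
\end{equation}
Let $t_0,n_1,n_2,\ldots$ be independent, where $t_0$ has law $\lambda$ and each $n_i$ is uniform on $\{n+1,\ldots,n+b\}$. Put
\[
t_i=2^{-n_i}(K+t_{i-1}),\qquad\Omega_i=2^{n_1+\cdots+n_i}(K+t_i).
\]
Each $t_i$ has law $\lambda$, and $\Omega_i=2^{n_1+\cdots+n_i}K+\Omega_{i-1}$. Thus \eqref{super} gives $f(\Omega_i)\geq f(K+t_i)+f(\Omega_{i-1})$, and so $\mathbb Ef(\Omega_i)\geq(i+1)I$.

On the other hand $\Omega_i\geq2^{in}$. For each $s<\sigma$ with $s\geq0$ we therefore have $f(\Omega_i)\leq-(2s/N)in\log2+c$, where $c$ depends on $\phi$ and $s$ but not on $i$. Letting $i\to\infty$ and $s\to\sigma$ gives $I\leq-(\beta+\delta)n\log2$. Together with (II) and $1+\omega_0\leq2^{n+1}$, this yields
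\[
f(\omega_0)+\beta\log(1+\omega_0)\leq-\delta n\log2+C\sqrt n\leq\frac{C^2}{4\delta\log2}.
\]

\subsection{Proof of Lemma \ref{dual}}\label{A3}
Let $\mu\in\cM_0$. Almost every orbit avoids $0$ and $1$, and along such an orbit
\[
\sum_{j=0}^{n-1}\log\big(4(1-T^jx)\big)=\log\frac{T^nx}x.
\]
By Poincar\'e recurrence, the right side tends to $0$ along a subsequence for almost every $x$. Birkhoff's theorem, which applies to functions bounded above, gives $-\int\log(1-x)\,d\mu=\log4$. Since $k(x,0)=-r(x)-\log(1-x)$ for $x>0$, we get \eqref{kzero} for $\mu\in\cM_0$. It is clear for $\delta_0$, so it holds on $\cM$.

For $B>0$ let $k_{y,B}=\min(k(\cdot,y),B)$ if $y>0$, and let $k_{0,B}=\log4-r$. These functions are continuous, and
\[
\int k(x,y)\,d\mu(x)=\sup_B\int k_{y,B}\,d\mu,\qquad\mu\in\cM.
\]
Hence the expression minimized in \eqref{gamma} is lower semicontinuous on the compact set $\cM$, and the minimum is attained. It is finite by \eqref{arcsine}.

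Let $v<\gamma$. The open sets $\{\mu:\int k_{y,B}\,d\mu>v\log4\}$ cover $\cM$. Take a finite subcover, with points $y_1,\ldots,y_l$ and a common $B$. The vectors $(\int k_{y_i,B}\,d\mu)_{i\leq l}$, $\mu\in\cM$, form a compact convex set disjoint from $(-\infty,v\log4]^l$. A separating functional has nonnegative coefficients $a_i$, which we normalize to have sum $1$. Then $V(\sum a_i\delta_{y_i})>v$. In view of \eqref{weak}, this completes the proof.

\subsection{Proof of Lemma \ref{single}}\label{A4}
Since $w(x_1)=0$, we have $x_1>0$, $\nu(\{x_1\})=0$, and
\[
w(x)=\int\ell_y(x)\,d\nu(y),\qquad\ell_y(x)=\log\frac{|x-y|}{|x_1-y|}.
\]

(I) \emph{Location of $x_1$.} By (P1), the integral assumption reads
\begin{equation}\label{mean}
\int\log(4|x_1-y|)\,d\nu(y)\geq\tfrac34\log4=\log\sqrt8.
\end{equation}
If $x_1\leq1/2$, the left side is at most
\[
\log4+\tfrac38\log x_1+\tfrac58\log(1-x_1)\leq\tfrac58\log4,
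\]
which is impossible. So $x_1>1/2$. The left side of \eqref{mean} is then at most $\log(4x_1)$, whence $x_1>0.7$.

Suppose that $x_1\leq3/4$, and let $\mu_1$ be the arcsine measure of $[x_1,1]$. Adding $-\frac12\int w\,d\mu_1\geq0$ to \eqref{mean} gives $\int D\,d\nu\geq\log\sqrt8$, where
\[
D(y)=\log(4|x_1-y|)+\frac12\int\log\frac{|x_1-y|}{|x-y|}\,d\mu_1(x).
\]
For $y>x_1$, (P1) gives $D(y)\leq\log1.2+\log2$. On $[0,x_1)$ the function $D$ decreases, and
\[
D(0)=\log\frac{8x_1^{3/2}}{1+\sqrt{x_1}}<\log2.79.
\]
Both bounds are less than $\log\sqrt8$. This contradiction proves that $x_1>3/4$.

\smallskip
(II) \emph{Moving the mass.} Let $\tilde y=y$ for $y<x_1$ and $\tilde y=Ty$ for $y>x_1$. In the second case $\tilde y<3/4$. Let $\tilde\nu$ be the image of $\nu$ under $y\mapsto\tilde y$. It belongs to $\cN$, because $1-\tilde y\geq|x_1-y|$. Put $\tilde\ell_y(x)=\log(|x-\tilde y|/(1-\tilde y))$. We claim that
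\begin{align}
\tilde\ell_y(x)&\leq\ell_y(x),&&0\leq x\leq x_1,\label{c1}\\
\tilde\ell_y(x)\leq0,\qquad\tilde\ell_y(Tx)&\leq\ell_y(x)+\ell_y(Tx),&&x_1\leq x\leq1.\label{c2}
\end{align}
The first inequality in \eqref{c2} holds because $\tilde y<x_1$. For $y<x_1$ the other two follow from $\tilde\ell_y\leq\ell_y$ and from $\ell_y\geq0$ on $[x_1,1]$.

Let $y>x_1$. If $Ty\leq x\leq x_1$, then $\tilde\ell_y(x)\leq0\leq\ell_y(x)$. If $x<Ty$, we use $Ty-x\leq y-x$ and $1-Ty\geq y-x_1$. This proves \eqref{c1}. For $x\geq x_1$ we have $|Tx-Ty|=4|x-y|(x+y-1)$, so the remaining inequality follows from
\[
4(x+y-1)(y-x_1)^2\leq(2y-1)^2(y-Tx).
\]
Write $y=\frac34+a$ and $x=\frac34+b$, where $a,b>0$. The left side is at most
\[
(2a+4a^2)a+4a^2b\leq(\tfrac12+2a)^2(a+b).
\]
The right side equals $(\frac12+2a)^2(a+2b+4b^2)$. The claim is proved.

Integration in $y$ gives $w_{\tilde\nu}\leq w$ on $[0,x_1]$, $w_{\tilde\nu}\leq0$ on $[0,1]$, and
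\begin{equation}\label{c3}
w_{\tilde\nu}(Tx)\leq w(x)+w(Tx),\qquad x\geq x_1.
\end{equation}

\smallskip
(III) \emph{Summing along an orbit.} If $Tx<x_1$, then $u_{\tilde\nu}(x)\leq u(x)$. If $Tx\geq x_1$, then $Tx>1/2$ and $T^2x<x_1$, and \eqref{c3} gives
\[
u_{\tilde\nu}(x)+u_{\tilde\nu}(Tx)\leq w_{\tilde\nu}(T^2x)\leq u(x)+u(Tx).
\]
Every orbit therefore splits into single points and disjoint consecutive pairs, on each of which the sum of $u_{\tilde\nu}$ is at most the sum of $u$. Hence $S_ju_{\tilde\nu}(x)\leq S_ju(x)$ for $j=n$ or for $j=n+1$. Both functions are nonpositive, so $S_{n+1}u_{\tilde\nu}\leq S_nu$.

\subsection{Proof of Theorem \ref{construct}}\label{A5}
(a) The integrand in \eqref{P} is a polynomial in $Tx$ of degree $N-1$ with integrable coefficients. So $\deg P\leq2N-1$ and $P(x)+P(1-x)=1$. Let $x>1/2$ and $z=2x-1$. Since $1-Tx=z^2$, formula \eqref{P} becomes
\[
P(x)=\frac{q(Tx)}\pi\int_0^\infty\frac z{z^2+t^2}\,\frac{dt}{q(1+t^2)}.
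\]
As $q(1+t^2)\geq1$, we obtain
\begin{equation}\label{Pq}
0\leq P(x)\leq\tfrac12q(Tx)\leq\tfrac12,\qquad\tfrac12\leq x\leq1.
\end{equation}
Thus $P(0)=1$ and $P\geq1/2$ on $[0,1/2]$, and (C) gives $\phi\in\cW_N$.

By \eqref{Pq}, $P(x)=(1-x)^pL(x)$ for a polynomial $L$ with $L(0)=1$. On $[0,1]$ we have
\[
\log L\leq h,\qquad\text{where}\quad h=p\,r-2\sum_{i=1}^lk(\cdot,y_i).
\]
For $x\leq1/2$ this is the inequality $P\leq1$, and for $x>1/2$ it follows from \eqref{Pq}. The function $h$ is upper semicontinuous, and weak limits of the empirical measures of long orbit segments belong to $\cM$. Hence, by \eqref{kzero},
\[
\limsup_{n\to\infty}\frac1n\sup_{[0,1]}S_nh\leq\sup_{\mu\in\cM}\int h\,d\mu=\big(p-NV(\nu_q)\big)\log4.
\]
Now
\[
\Phi(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^{2p}\prod_{j\geq1}L\big(\sin^2(2^{-j-1}\omega)\big).
\]
For $2^{n-1}\leq|\omega|\leq2^n$, the product of the first $n$ factors is at most $\exp(\sup S_nh)$, and the product of the others is bounded. So $\Phi(\omega)=O(|\omega|^{-2NV(\nu_q)+\ve})$ for every $\ve>0$.

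(b) On $[b,1]$ the polynomial $q$ increases to $1$. On $[0,b]$, (P3) shows that $N^{-1}\log q=w_{\nu_q}<0$ for large $N$.

Pass to a subsequence realizing $\liminf V(\nu_q)$, and choose $\mu_N\in\cM$ attaining the infimum in $V(\nu_q)$ up to $1/N$. We may assume that $\mu_N\to\mu\in\cM$. The contribution of the atom at $0$ converges, by \eqref{kzero}. The rest of $\nu_q$ converges weakly to the restriction of $\nu$ to $(0,b]$. It is integrated against
\[
\one_{\{x>1/2\}}\log\frac{1-y}{|Tx-y|},
\]
which is lower semicontinuous and bounded below on $[0,1]\times[0,b]$. Therefore
\[
\liminf V(\nu_q)\geq\frac1{\log4}\iint k\,d\nu\,d\mu\geq V(\nu).
\]

\subsection{Proof of Theorem \ref{converse}}\label{A6}
Let $\alpha=\limsup\varrho_N/N$. By Lemma \ref{lower} we may assume that $\alpha>3/8$. Using \eqref{holder}, choose $\phi_N\in\cW_N$ along a sequence $N\to\infty$ so that $\sigma(\phi_N)/N\to\alpha$. Let $P_N$ and $\Phi_N$ correspond to $\phi_N$. We pass to further subsequences when needed.

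\smallskip
(I) \emph{The limiting potential.} By \eqref{qmf}, $P_N'$ is symmetric about $1/2$. Hence
\[
P_N'(x)=Q_N(Tx),\qquad\deg Q_N\leq N-1.
\]
By Lemma \ref{zeros}, $Q_N$ vanishes at $0$ to order at least $\sigma(\phi_N)-1$. The mean value theorem and Markov's inequality for polynomials give
\[
1\leq\max_{[0,1]}|Q_N|\leq8N^2.
\]
We apply (P2) to the roots of $Q_N$ and fill up the missing mass with a multiple of $\mu_*$. This gives probability measures $\nu_N$ such that
\[
w_N:=N^{-1}\log|Q_N|=U^{\nu_N}+c_N\quad\text{on }[0,1].
\]
By (P1), $-\log4\leq\max_{[0,1]}U^{\nu_N}\leq0$, so the $c_N$ are bounded. We may assume that $\nu_N\to\nu$, that $c_N\to c$, and that $w_N\to w=U^\nu+c$ almost everywhere. Then $\nu(\{0\})\geq\alpha$. By (P3) and (P4), $\max_{[0,1]}w=0$.

\smallskip
(II) \emph{Comparison of $P_N$ with $P_N'$.} Put
\[
H_N=\frac{|P_N'|}{P_N(1-P_N)}=\frac{|P_N'|}{P_N}+\frac{|P_N'|}{1-P_N}.
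\]
Then $H_N(x)\leq\sum_\zeta|x-\zeta|^{-1}$, where $\zeta$ runs over the roots of $P_N$ and of $1-P_N$, counted with multiplicity. The integral $\int|x-\zeta|^{-1/4}d\mu_*(x)$ is bounded uniformly in $\zeta$, so
\begin{equation}\label{logder}
\int H_N^{1/4}\,d\mu_*\leq CN.
\end{equation}
We use Jensen's inequality, the invariance and symmetry of $\mu_*$, and Lemma \ref{zeros}:
\begin{align*}
N\int w_N\,d\mu_*&=2\int\log P_N\,d\mu_*+\int\log H_N\,d\mu_*\\
&\leq-2\sigma(\phi_N)\log4+4\log(CN).
\end{align*}
Since $\int w_N\,d\mu_*=c_N-\log4$, we conclude that $\int w\,d\mu_*\leq-2\alpha\log4$. So Lemma \ref{single} applies. Let $x_1$, $u$ and $\tilde\nu$ be as in that lemma.

By \eqref{logder} and the Borel--Cantelli lemma, for almost every $x$ we have $H_N(x)\leq N^{12}$ for all large $N$. Therefore
\[
\liminf N^{-1}\log P_N(x)\geq w(Tx)\quad\text{for almost every }x.
\]
Next let $b<1/2$ and $Tb<x_1$. Then $\max_{[0,Tb]}w<0$. By (P3) there is $\ve>0$ such that $|P_N'|\leq e^{-\ve N}$ on $[0,b]$ for large $N$. Hence $P_N(x)\geq1-xe^{-\ve N}$ there. Altogether,
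\begin{equation}\label{liminf}
\liminf N^{-1}\log P_N\geq u\quad\text{almost everywhere}.
\end{equation}
The choice $b=\sin^2(\pi/8)$, for which $Tb=1/2$, also shows that $\Phi_N(\xi)\to1$ for $0\leq\xi\leq\pi/2$.

\smallskip
(III) \emph{Passage to all orbits.} Fix $0\leq\beta<2\alpha$, and write $x=\sin^2(\xi/2)$ with $0<\xi\leq\pi/2$. By \eqref{orbit}, \eqref{liminf}, and Lemmas \ref{uniform} and \ref{single},
\begin{equation}\label{ae}
S_{n+1}u_{\tilde\nu}(x)\leq-\beta\log(2^n\xi)+C_{\alpha,\beta}
\end{equation}
for all $n$ and almost all $x\in(0,1/2]$.

We claim that \eqref{ae} holds for every $x\in(0,1/2]$. On a short interval $(x-h,x)$, the set $J$ of indices $0\leq j\leq n$ for which $T^j>1/2$ is constant. On $(x-h,x]$ the left side of \eqref{ae} equals $\sum_{j\in J}w_{\tilde\nu}\circ T^{j+1}$. This includes the endpoint, because an index with $T^jx=1/2$ contributes $w_{\tilde\nu}(1)=0$. For $y\in[0,1]$ all roots of the polynomial $T^{j+1}-y$ lie in $[0,1]$. So this sum is a logarithmic potential plus a constant, and (P4) proves the claim.

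Every point of $(0,1]$ is the image under $T$ of a point of $(0,1/2]$, where $u_{\tilde\nu}=0$. Letting $n\to\infty$ and then $\beta\to2\alpha$ in \eqref{ae}, we obtain \eqref{test} for $\tilde\nu$. Hence $\alpha\leq V(\tilde\nu)\leq\gamma$.

\subsection{Proof of Lemma \ref{lower}}\label{A7}
(I) \emph{The potential.} In the variable $\theta$, the measure $\kappa_1-\alpha\kappa_{1/2}$ has density
\[
\frac2\pi\Big(\frac1{1+\theta^2}-\frac{2\alpha}{1+4\theta^2}\Big)>0.
\]
So $\nu$ is a probability measure on $[0,3/4]$. For $x\in(0,1]$ let $z=\sqrt{1-3/(4x)}$, with $\operatorname{Re}z\geq0$. Since
\[
x-\frac3{4(1+\theta^2)}=x\,\frac{\theta^2+z^2}{1+\theta^2},
\]
the Poisson formula in the half-plane gives
\[
U^{\kappa_c}(x)=\log x+2\log|c+z|-2\log(1+c).
\]
Therefore
\begin{equation}\label{wexp}
-w_\nu(x)=\log\Big|\frac{3(1-z)}{1+z}\Big|+2\alpha\log\Big|\frac12+z\Big|.
\end{equation}
For $x\leq3/4$ the number $z$ is imaginary, and $3^{1/\alpha}=18$ gives
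\begin{equation}\label{wexp2}
-w_\nu(x)=\alpha\log\frac{27(1-x)}{2x}>0.
\end{equation}
On $[3/4,1]$ the function $w_\nu$ increases strictly to $0$.

\smallskip
(II) \emph{Reduction to two inequalities.} The substitution $x(t)=\sin^2(\pi t/2)$ conjugates $T$ with the tent map $\tau(t)=1-|1-2t|$. Put
\[
g(t)=-w_\nu(x(t)),\qquad g_0(t)=2\alpha\log\frac{2-t}t.
\]
We shall prove that, for $0<t\leq2/3$,
\begin{align}
g(t)&\geq g_0(t),\label{i}\\
g(t)+g(1-t/2)&\geq g_0(t)+g_0(1-t/2)=2\alpha\log\frac{2+t}t.\label{ii}
\end{align}
Let us first see that this suffices. Let $t_j=\tau^j(t_0)$ be an orbit avoiding $0$, and let $J_n=\{0\leq j<n:t_j>1/2\}$. Telescoping $\log(2t_j/t_{j+1})$ gives
\[
\sum_{j\in J_n}g_0(t_{j+1})=2\alpha\log\frac{2^nt_0}{t_n}\geq n\alpha\log4+2\alpha\log t_0.
\]
If $j\in J_n$ and $t_{j+1}>2/3$, then $t_{j+2}<2/3$ and $t_{j+1}=1-t_{j+2}/2$. We pair such a $j$ with $j+1$ and apply \eqref{ii}. These pairs are disjoint, and \eqref{i} applies to the other indices. An incomplete pair at $j=n-1$ costs at most $g_0(2/3)$. Hence
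\[
-S_nu_\nu(x(t_0))=\sum_{j\in J_n}g(t_{j+1})\geq n\alpha\log4-O(1),
\]
which is \eqref{test}.

\smallskip
(III) \emph{Verification.} By \eqref{wexp2}, inequality \eqref{i} says that
\[
(2-t)\,\frac{\tan(\pi t/2)}t\leq\sqrt{27/2}=3.67\ldots.
\]
The fraction is convex, and comparison at the endpoints shows that it is at most $1.6(1+t)$ on $(0,2/3]$. So the left side is at most $3.6$.

For \eqref{ii} put $a=\tan(\pi t/4)$, $v=\sqrt{1-3a^2}\in[0,1)$ and $b=1/(2\alpha)=1.31546\ldots$. At the point $x(1-t/2)$ we have $z=v/2$. By \eqref{wexp} and \eqref{wexp2}, inequality \eqref{ii} is equivalent to
\[
F_1(v):=\frac{\sqrt6}8(2+v^2)(1+v)\Big(\frac{3(2-v)}{2+v}\Big)^b\geq a+\frac{\pi a}{2\arctan a}.
\]
Since $\arctan a\geq3a/(3+a^2)$, the right side is at most
\[
F_2(v):=\sqrt{\frac{1-v^2}3}+\frac{\pi(10-v^2)}{18}.
\]
The function $F_2$ is decreasing and concave on $[0,1]$. The function $F_1$ also decreases, because
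\[
(\log F_1)'=1+\frac{v^2(2-v)}{(2+v^2)(1+v)}-\frac{4b}{4-v^2}\leq\frac54-b<0.
\]
The following values therefore prove $F_1\geq F_2$ on $[0,0.5]$ and on $[0.85,1]$. Each entry of the last row is to be compared with the next entry of the row above it.
\[
\begin{array}{c|cccc|cccc}
v&0&0.36&0.45&0.5&0.85&0.9&0.95&1\\\hline
F_1(v)>&&2.330&2.271&2.239&1.982&1.937&1.889&1.837\\
F_2(v)<&2.323&2.262&2.226&&1.924&1.856&1.769&
\end{array}
\]
For $v\in[0.5,0.85]$ we use $(1+v)^{-2}\geq(20-16v)/27$ to get
\[
(\log F_1)''=\frac{2(2-v^2)}{(2+v^2)^2}-\frac1{(1+v)^2}-\frac{8bv}{(4-v^2)^2}\leq0.7-\frac{20-16v}{27}-\frac{bv}2<0.
\]
From the values at the two endpoints, $\log F_1(v)>0.969-0.34v$ on this interval. The concave function $\log F_2$ lies below its tangent at $0.65$, which is $0.96883\ldots-(0.3415\ldots)v$. Hence $F_1>F_2$ there as well.

\subsection{Proof of Lemma \ref{upper}}\label{A8}
We keep the notation $x(t)$ and $\tau$. The maps $f_1(t)=1-t/2$ and $f_2=f_1/2$ send $[2/7,6/7]$ onto
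\[
I_1=[4/7,6/7]\quad\text{and}\quad I_2=[2/7,3/7].
\]
Let $\lambda=\frac34\lambda_1+\frac14\lambda_2$ be the self-similar probability measure, where $\lambda_i$ is the image of $\lambda$ under $f_i$. The map $\tau$ sends $\lambda_1$ to $\lambda$ and $\lambda_2$ to $\lambda_1$. So $\lambda_1+\frac14\lambda_2$ is $\tau$-invariant. Its image $\mu'$ under $t\mapsto x(t)$ is $T$-invariant, has mass $5/4$, and satisfies
\[
J(y):=\int k(x,y)\,d\mu'(x)=\int\log\frac{1-y}{|x(t)-y|}\,d\lambda(t).
\]
We test \eqref{gamma} with $\frac{24}{53}(2\mu_*+\frac16\mu')$. By \eqref{arcsine} it is enough to prove that
\begin{equation}\label{Pi}
\Pi(y):=\log\big(4(1-y)\big)+\tfrac16J(y)\leq1.486,\qquad0\leq y<1,
\end{equation}
because $24\cdot1.486/(53\log4)=0.485\ldots$.

Let $E(s)=-\int\log|t-s|\,d\lambda(t)$ and $E^*=\max_\R E$. The function $E$ is continuous, since $\lambda(I)\leq C|I|^c$ for all intervals $I$ and some $c>0$. It is convex between $I_2$ and $I_1$ and monotone on each side of $[2/7,6/7]$. So its maximum is attained on $I_1\cup I_2$. By self-similarity, one of the inequalities
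\[
E^*\leq\tfrac34(\log2+E^*)+\tfrac14\log7,\qquad E^*\leq\tfrac14(\log4+E^*)+\tfrac34\log7
\]
holds. In both cases $E^*\leq\log56$. We also note that $x'(t)\geq0.68$ on $[2/7,6/7]$ and $x'(t)\geq1$ on $I_2$, and that $x(t)>0.611$ on $I_1$ and $x(t)>0.188$ on $I_2$.

For $y\geq1/2$ we get $J(y)\leq\log(1-y)+\log(56/0.68)$, so $\Pi(y)<1.32$.

For $0.18\leq y\leq1/2$ we estimate the integrals over $I_1$ and $I_2$ separately:
\[
\Pi(y)\leq\log4+\tfrac76\log(1-y)-\tfrac18\log(0.611-y)+\tfrac1{24}\log(4\cdot56).
\]
The right side decreases on this interval and equals $1.4854\ldots$ at $0.18$.

For $y\leq0.18$ we compare with $y=0$:
\[
\Pi(y)-\Pi(0)\leq-\frac{7y}6-\frac18\log\Big(1-\frac y{0.611}\Big)-\frac1{24}\log\Big(1-\frac y{0.188}\Big).
\]
The right side is convex, vanishes at $0$ and is negative at $0.18$. So $\Pi(y)\leq\Pi(0)$.

It remains to bound $\Pi(0)$. The mean of $\lambda$ is $14/23$. Hence the mean of each $\lambda_i$ is the combination of the left and right endpoints of $I_i$ with weights $13/23$ and $10/23$. As $-\log x(t)$ is convex,
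\[
J(0)\leq\frac34\cdot\frac{13\cdot0.493+10\cdot0.051}{23}+\frac14\cdot\frac{13\cdot1.671+10\cdot0.945}{23}<0.57.
\]
Thus $\Pi(0)<1.482$, and \eqref{Pi} is proved.

\subsection{Proof of Theorem \ref{free}}\label{A9}
Let $p=\lfloor s\rfloor+1$. Suppose that a scaling function $\phi\in C^s$ is supported in an interval of length $\ell$. Then $\hp(\omega)=o(|\omega|^{1-p})$. By Lemma \ref{zeros}(a), $\hp$ has zeros of order at least $p$ on $2\pi\Z\setminus\{0\}$. After centering the support we have $|\hp(z)|\leq Ce^{\ell|\operatorname{Im}z|/2}$. Jensen's formula on the disc of radius $t$ gives $pt/\pi\leq\ell t/\pi+O(\log t)$. Hence $\ell\geq p$.

We turn to the construction. Fix $0<\delta<\min(\ve,1)$.

\smallskip
(I) \emph{A profile independent of $A$.} Let
\[
B(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^{2p},
\]
and let $\Theta$ be the Taylor polynomial of $1/B$ at $0$ of degree $2p-2$. It is even and has nonnegative coefficients, so $\Theta\geq1$. Choose an even Schwartz function $\chi_0$ with spectrum in $(-\delta/p,\delta/p)$ such that $0\leq\chi_0\leq1=\chi_0(0)$ and $\chi_0>0$ on $[-\pi,\pi]$. The squared Fourier transform of a narrow even bump will do. Put $\chi=1-(1-\chi_0)^p$ and
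\[
F(\omega)=\Theta(\omega)\chi(\omega)+c\,\omega^{2p}\chi_0(\omega),\qquad c=\frac{\int\Theta(1-\chi)\,\omega^{-2p}\,d\omega}{\int\chi_0\,d\omega}>0.
\]
The number $c$ is finite because $1-\chi=O(\omega^{2p})$ at $0$. The function $F$ is even, nonnegative and Schwartz. It is positive on $[-\pi,\pi]$, has spectrum in $(-\delta,\delta)$, and satisfies
\begin{equation}\label{moment}
\int(F-\Theta)\,\omega^{-2p}\,d\omega=0.
\end{equation}

Let $\Gamma$ and $\Gamma_0$ be the $2\pi$-periodizations of $BF$ and $B\Theta$. Both equal $1+O(\omega^{2p})$ at $0$. The function $B\Theta$ is the Fourier transform of a continuous function supported in $[-p,p]$. By Poisson summation, $\Gamma_0$ is a trigonometric polynomial of degree less than $p$, so $\Gamma_0=1$. Likewise $\Gamma$ has degree at most $p$, so $\Gamma=1+c'(2\sin(\omega/2))^{2p}$ for a constant $c'$. Subtracting, we see that $c'$ is the periodization of $(F-\Theta)\omega^{-2p}$. By \eqref{moment}, $c'=0$. Thus $\Gamma=1$.

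\smallskip
(II) \emph{The filter.} Define
\[
M(\xi)=\sum_{l\in\Z}(BF)\big(A(\xi+2\pi l)\big).
\]
This is a nonnegative even trigonometric polynomial of degree less than $A(p+\delta)$. It is positive on $[-\pi/A,\pi/A]$, $M(0)=1$, and
\[
\sum_{i=0}^{A-1}M(\xi+2\pi i/A)=\Gamma(A\xi)=1.
\]
By (C) we obtain a scaling function $\phi$ whose support has length at most $(p+\delta)A/(A-1)$. This is less than $p+\ve$ for large $A$.

\smallskip
(III) \emph{Smoothness.} We have
\[
M(\xi)=\Big(\frac{\sin(A\xi/2)}{A\sin(\xi/2)}\Big)^{2p}L(\xi),\qquad L(\xi)=\sum_{l\in\Z}B(\xi+2\pi l)\,F\big(A(\xi+2\pi l)\big).
\]
Here $L$ is smooth and $L(0)=1$. Since $B\leq1$,
\[
\sum_{i=0}^{A-1}L\Big(\frac{\xi+2\pi i}A\Big)^{1/2}\leq\sum_{l\in\Z}F(\xi+2\pi l)^{1/2}\leq C_0,
\]
where $C_0$ does not depend on $A$ or $\xi$. Changing variables $n$ times gives
\[
\int_{-A^n\pi}^{A^n\pi}\prod_{j=1}^nL(A^{-j}\omega)^{1/2}\,d\omega\leq2\pi C_0^n.
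\]
As $|\hp(\omega)|^2=B(\omega)\prod_{j\geq1}L(A^{-j}\omega)$, it follows that
\[
\int_{A^{n-1}\pi\leq|\omega|\leq A^n\pi}|\omega|^s\,|\hp(\omega)|\,d\omega\leq C_A\big(C_0A^{s-p}\big)^n.
\]
Since $s<p$, these bounds are summable for large $A$. Then $\int|\omega|^s|\hp(\omega)|\,d\omega<\infty$, and $\phi\in C^s(\R)$.

\end{document}
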